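\documentclass[letterpaper]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of the Support Formula for Random Symmetric Zero-sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A symmetric zero-sum game is described by a skew-symmetric payoff matrix. Suppose that this matrix is random, that its distribution does not change when the payoffs between any set of actions and its complement are negated, and that the optimal strategy is almost surely unique. \citet{Brandl17} showed that the support of the optimal strategy is then uniformly distributed over the sets of actions of odd cardinality. We give a short proof of this theorem under the same assumptions. It combines a counting argument with the fact that skew-symmetric matrices have even rank, and it needs neither the equalizer theorem nor an induction over subgames.
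\end{abstract}

\noindent\textbf{JEL Classification: }C62, C72

\section{Introduction}

In a symmetric zero-sum game, two players choose from the same $n$ actions, and a skew-symmetric matrix specifies what one of them pays to the other. Neither player has an advantage, so a randomized strategy is \emph{optimal} precisely if no action beats it in expectation. The actions that an optimal strategy uses form its \emph{support}. Supports serve as sets of winners in social choice theory \citep{LLL93} and identify the condensates of certain bosonic systems \citep{KWKF15}.

\citet{Brandl17} determined the distribution of the support of a random game under two assumptions. \emph{Symmetry} requires the distribution of the game to be invariant under \emph{switching}, that is, under negating the payoffs between a set of actions and its complement. \emph{Regularity} requires the optimal strategy to be almost surely unique. Under these assumptions, each set of odd cardinality is the support with probability $2^{-(n-1)}$, and each set of even cardinality with probability $0$. In this paper we derive this theorem from one short lemma.

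Several proofs of the formula and of its special cases are known. \citet{FiRe95} found the distribution of the support size in uniformly random tournament games, whose off-diagonal payoffs are $\pm1$, and \citet{Roberts04} treated i.i.d.\ payoffs with an even density.\footnote{For these two papers we rely on the account of \citet{Brandl17}. Statements in Brandl's paper are cited by their numbers in the arXiv version.} Brandl's proof of the general theorem starts from the equalizer theorem \citep{Raghavan94}, which implies that every action outside the support of a unique optimal strategy loses strictly against it. He then excludes even supports by a perturbation argument, computes the probability of full support, shows by induction that regularity passes to subgames, and computes the conditional probability that an optimal strategy of a subgame stays optimal in the whole game.

The argument nearest to ours is due to \citet[Lemma~1]{Brandt26}. It shows that, in a tournament game, each odd set is the support for exactly one switch. Brandt proves this by two inductions for every tournament solution that satisfies two axioms, stability and local reversal symmetry \citep[see][]{BBSS18}. To verify the axioms for the support of the optimal strategy, he uses that every subgame has a unique optimal strategy and that principal submatrices of even order are invertible. These are known properties of tournament games, but they are not among the assumptions of the general theorem.

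Our proof has two steps. Lemma~\ref{lem:switch} shows that, if no switch of a game has multiple optimal strategies, then each odd set is the support for \emph{at least} one switch. Theorem~\ref{thm:main} follows because the resulting lower bounds on the probabilities already sum to $1$. The observation behind the lemma is that every normalized kernel vector of every principal submatrix is, up to signs, the optimal strategy of a switch of the \emph{whole} game. There are only finitely many switches, so none of these kernels can contain a plane. This observation replaces both the equalizer theorem and the analysis of optimal strategies in subgames.

The remaining ingredients come from earlier work. Averaging over sign changes goes back at least to \citet{Wendel62} and was applied to random games by \citet{Cover66}. \citet{Kaplansky45} used the parity of the rank to study symmetric games. Our choice of signs merges the two sign changes in Propositions~2 and~3 of \citet{Brandl17}. Excluding a zero coordinate of a kernel vector by passing to a submatrix of even order is a step that also appears in \citet[proof of Lemma~10]{Brandt26}.

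\section{Preliminaries}

Let $N$ be a set of $n\ge1$ actions. We call a subset of $N$ \emph{odd} or \emph{even} according to its cardinality. There are $2^{n-1}$ odd subsets. For $v\in\mathbb R^N$, let $\|v\|=\sum_{i\in N}|v_i|$. Inequalities between vectors are meant coordinatewise. A \emph{strategy} is a vector $p\in\mathbb R^N$ with $p\ge0$ and $\|p\|=1$, and its \emph{support} is $\{i\in N\colon p_i>0\}$. For $G\in\mathbb R^{N\times N}$ and $S\subseteq N$, we write $G_S$ for the principal submatrix with rows and columns in $S$.

We use the standard fact that a real skew-symmetric matrix has even rank.\footnote{The image of such a matrix is the orthogonal complement of its kernel, so the matrix maps its image bijectively onto itself. In an orthonormal basis, this bijection is given by an invertible skew-symmetric matrix $B$ whose order is the rank $r$. Since $0\ne\det B=\det B^T=(-1)^r\det B$, the number $r$ is even.}

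\section{Symmetric Zero-sum Games}

A \emph{game} is a matrix $G\in\mathbb R^{N\times N}$ with $G^T=-G$, where $G_{ij}$ is the payoff for playing $i$ against $j$. Such a game has value $0$, and a strategy $p$ earns $-(Gp)_j$ against action $j$. Hence, $p$ is \emph{optimal} (or maximin) if and only if
\[
	Gp\le0.
\]

A \emph{sign matrix} is a diagonal matrix $D\in\mathbb R^{N\times N}$ with diagonal entries $\pm1$. There are $2^n$ sign matrices, and each is its own inverse. The game $DGD$ is called a \emph{switch} of $G$. It arises from $G$ by negating the payoffs between $T=\{i\colon D_{ii}=-1\}$ and $N\setminus T$, and is denoted by $\Phi_T(G)$ in \citet{Brandl17}. The sign matrices $D$ and $-D$ yield the same switch.

Let $X$ be a random game. Its distribution is \emph{symmetric} if $DXD$ has the same distribution as $X$ for every sign matrix $D$. It is \emph{regular} if $X$ has two distinct optimal strategies with probability $0$.\footnote{The games with two distinct optimal strategies form a Borel set, and so do the games with an optimal strategy whose support is a given set $S$. Indeed, requiring $\|p-q\|\ge1/k$ for the two strategies, or $p_i\ge1/k$ for all $i\in S$, defines a closed set of games for each $k\in\mathbb N$.}

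\section{The Result}

We begin with a statement about a single game.

\begin{lemma}\label{lem:switch}
	Let $G$ be a game such that no switch of $G$ has two distinct optimal strategies. Then every odd set $S\subseteq N$ is the support of an optimal strategy of some switch of $G$.
\end{lemma}

\begin{proof}
	For an arbitrary set $S\subseteq N$, consider the kernel of $G_S$, padded with zeros:
	\[
		K_S=\{v\in\mathbb R^N\colon v_i=0\text{ for all }i\notin S\text{ and }(Gv)_i=0\text{ for all }i\in S\}.
	\]
	Given $v\in K_S$ with $\|v\|=1$, choose a sign matrix $D$ such that $D_{ii}v_i\ge0$ for $i\in S$ and $D_{ii}(Gv)_i\le0$ for $i\notin S$. Then $Dv$ is a strategy and $(DGD)(Dv)=DGv\le0$. Thus,
	\begin{equation}\label{eq:optimal}
		Dv\text{ is the unique optimal strategy of }DGD.
	\end{equation}
	In particular, $D$ determines $v$. So $K_S$ contains only finitely many vectors of norm $1$, which means that $\dim K_S\le1$. Since $\dim K_S=|S|-\operatorname{rank}G_S$ and the rank is even,
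	\begin{equation}\label{eq:dimension}
		\dim K_S=0\text{ for even }S\qquad\text{and}\qquad\dim K_S=1\text{ for odd }S.
	\end{equation}

	Now let $S$ be odd and take $v\in K_S$ with $\|v\|=1$. If $v_i=0$ for some $i\in S$, then $v\in K_{S\setminus\{i\}}=\{0\}$, a contradiction. Hence, the optimal strategy in~\eqref{eq:optimal} has support $S$.
\end{proof}

Averaging over the sign matrices gives the theorem.

\begin{theorem}[\citealp{Brandl17}]\label{thm:main}
	Let $X$ be a random game whose distribution is symmetric and regular. For $S\subseteq N$, let $\pi(S)$ be the probability that $S$ is the support of an optimal strategy of $X$. Then
	\[
		\pi(S)=
		\begin{cases}
			2^{-(n-1)}&\text{if $S$ is odd,}\\
			0&\text{if $S$ is even.}
		\end{cases}
	\]
\end{theorem}

\begin{proof}
	Each of the finitely many switches $DXD$ is distributed like $X$. By regularity, $X$ therefore almost surely satisfies the hypothesis of Lemma~\ref{lem:switch}.

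	Fix an odd set $S$ and count the sign matrices $D$ for which $DXD$ has an optimal strategy with support $S$. By symmetry, this number has expectation $2^n\pi(S)$. By Lemma~\ref{lem:switch}, it is almost surely at least $2$, since $-D$ is counted whenever $D$ is. Hence, $\pi(S)\ge2^{-(n-1)}$.

	Regularity also implies $\sum_{S\subseteq N}\pi(S)\le1$. The lower bounds for the $2^{n-1}$ odd sets already sum to $1$. So all of them hold with equality, and $\pi(S)=0$ for every even set $S$.
\end{proof}

This completes the proof of Brandl's theorem. As a by-product, the spaces $K_S$ show which symmetric distributions are regular. The ``if'' direction below is known \citep[proof of Proposition~4]{Brandl17}. We include an argument for completeness.

\begin{proposition}\label{prop:regular}
	Let $X$ be a random game with a symmetric distribution. This distribution is regular if and only if, almost surely, $X_S$ is invertible for every nonempty even set $S\subseteq N$.
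\end{proposition}

\begin{proof}
	If the distribution is regular, then $X$ almost surely satisfies the hypothesis of Lemma~\ref{lem:switch}, and the claim follows from~\eqref{eq:dimension}.

	Conversely, let $G$ be a game with $K_S=\{0\}$ for all even $S$. For odd $S$ and $i\in S$, the linear map $v\mapsto v_i$ is injective on $K_S$, since its kernel lies in $K_{S\setminus\{i\}}$. So every $K_S$ has dimension at most $1$ and contains at most one strategy. If $p$ is optimal with support $S$, then the numbers $p_i(Gp)_i$ are nonpositive and sum to $p^TGp=0$, which shows that $p\in K_S$. The set of optimal strategies of $G$ is therefore finite. Being convex, it has at most one element.
\end{proof}

The condition is easy to check in the usual examples. For nonempty even $S$, the determinant of $G_S$ is a nonzero polynomial in the payoffs above the diagonal, so it almost surely does not vanish when these payoffs have a joint density. In a tournament game, $G_S^2$ is congruent to the identity matrix modulo $2$ for every such $S$, so the determinant of $G_S$ is odd. Theorem~\ref{thm:main} thus applies to all symmetric distributions that are absolutely continuous or concentrated on tournament games.

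\end{document}
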